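# Nearest Neighbors as a Second View: Why Subset Selection Works for Deterministic Weak Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The cut statistic improves weak supervision by discarding examples whose pseudolabels disagree with those of their nearest neighbors. This is puzzling: labeling functions are deterministic, so similar inputs should share their mistakes. Previous analyses avoid the puzzle by assuming independent views, random noise, or scattered errors. We prove that high dimension supplies the missing independence. If each class satisfies a Poincaré inequality and is spread over $d$ directions, then an example and its nearest neighbors are approximately conditionally independent given the class. The error decays at the optimal rate $d^{-1/2}$, up to logarithms, and grows only polylogarithmically with the sample size. For binary tasks with normalized embeddings, it follows that a better-than-chance representation and an *arbitrary* better-than-chance label model suffice for exact recovery: the examples with negative cut statistic are precisely the correctly labeled ones. Independence breaks down at sample sizes exponential in $d$. There we determine the exact exponent of the worst-case precision/coverage tradeoff for spherical classes, and show that selection strictly outperforms majority relabeling.

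## 1 Introduction

Lang, Vijayaraghavan, and Sontag [15] found that weak supervision pipelines often do better when they train on a subset of their pseudolabeled data. They rank examples by the *cut statistic* [19], which measures disagreement with nearest neighbors in a pretrained representation, and keep the best $\beta$ fraction. Their theory assumes two views that are conditionally independent given the label. Labeling and selection use one view, and the end model uses the other. Their bound quantifies the value of a more precise subset, but it does not show that the cut statistic finds one. They also leave open how to choose $\beta$ automatically.

There is a good reason to doubt that such a guarantee exists. A labeling function is wrong on a fixed region of the input space, and this region may contain almost half of a class. A point deep inside it should be surrounded by points with the same mistake. In fixed dimension, with enough data, this is what happens.

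We show that high-dimensional data behaves differently. Under an expansion assumption on each class, *a point's nearest neighbors form a conditionally independent second view of it* (Theorem 1). The pseudolabels around a mislabeled point then look like those around any other point of its true class. This lets us compute the cut statistic of all training examples simultaneously, with no assumption on where the label model errs or abstains (Theorem 2). In the normalized binary case, thresholding at zero removes every wrong pseudolabel and keeps every correct one. This chooses $\beta$ without validation data. A max-margin end model in the same representation is then accurate on all inputs, including those the labeling functions never cover.

When the sample is exponentially large in the dimension, neighbors become correlated and precision must be traded against coverage. We find the exact worst-case exponent of this tradeoff for spherical classes (Theorem 3).

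## 2 Background

An example has an input $X$, an unobserved label $Y$ taking $m$ values, and an embedding $V=\phi(X)\in\mathbb R^D$. A label model gives a pseudolabel $\hat Y(X)$ or abstains. It may be any measurable function fixed independently of the training sample. Let $\mathcal C$ be the event that it does not abstain, and define
$$p_0=\mathbb P[\mathcal C],\qquad \pi_a=\mathbb P[\hat Y=a\mid\mathcal C],\qquad \pi_y^*=\mathbb P[Y=y\mid \mathcal C].$$
We assume $p_0>0$ and $\pi_a<1$ for all $a$. The training set $\mathcal T$ consists of $n\ge3$ independent covered examples, with embeddings $v_i$, pseudolabels $\hat y_i$, and hidden labels $y_i$. Each example also carries an independent uniform mark, which we use to break ties.

Let $N(i)$ be the $K<n$ other training examples nearest to $v_i$ in Euclidean distance. These neighborhoods are directed, as in the code of [15]. With $w_{ij}=(1+|v_i-v_j|)^{-1}$, the cut statistic is
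$$Z_i=\frac{\sum_{j\in N(i)}w_{ij}\big(\mathbb 1[\hat y_j\ne\hat y_i]-(1-\pi_{\hat y_i})\big)}{\sqrt{\pi_{\hat y_i}(1-\pi_{\hat y_i})\sum_{j\in N(i)}w_{ij}^2}}.$$
Subset selection keeps the $\lfloor\beta n\rfloor$ examples with the smallest scores. Throughout, $C$ denotes a sufficiently large universal constant whose value may change between occurrences.

**Related Work.** Filtering by nearest neighbors goes back to Wilson [24]. Its analyses, and those of nearest-neighbor classification with noisy labels, usually assume random label flips [12, 21, 25]. Drory et al. [9] observe that spatially concentrated errors are much more harmful. Bahri et al. [2] allow arbitrary corrupted points, but require $K\lesssim nS^D$, where $S$ is the minimum distance between them.

The closest work is that of Shubham et al. [22], who analyze the cut statistic through [2]. They show that the admissible range of $K$ becomes empty in high dimension, and they restore it using known symmetries. Their formula for the precision of the selected subset is the one obtained when the neighbors' vote is independent of a point's own pseudolabel given its class. We prove that this independence holds approximately for deterministic pseudolabels, with bounds that improve as the dimension grows.

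Conditional independence was introduced for co-training by Blum and Mitchell [5]. Expansion was proposed as a weaker substitute [3], and it gives pseudolabel correction for end models that are robust on neighborhoods [16, 23]. Our result runs in the other direction: in high dimension, a form of expansion *implies* conditional independence. Frei et al. [11] show that self-training improves a linear pseudolabeler on rotationally symmetric mixtures. We need neither linearity nor symmetry.

On the sphere, random equators and caps are known to sample fixed sets almost uniformly [14, 18]; see also [4]. Our main proposition is an analogue for mixtures of arbitrary Poincaré measures. Its proof uses the Stein kernel construction of Courtade et al. [8]. Combining a smoothed maximum with integration by parts is familiar from high-dimensional Gaussian approximation [7, 10]. Theorem 3 uses the rearrangement inequality of Baernstein and Taylor [1], the spherical counterpart of Borell's theorem [6].

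## 3 Nearest Neighbors Are a Conditionally Independent View

Let $P_y$ be the law of $V$ given $Y=y$, with mean $\mu_y$ and covariance $\Sigma_y$.

**Assumption 1 (Expansion and dimension).** There are $\sigma>0$, $\kappa\ge1$, and an orthogonal projection $\Pi$ of rank $d$ such that, for every class $y$:

1. $\operatorname{Var}_{P_y}(f)\le\sigma^2\,\mathbb E_{P_y}|\nabla f|^2$ for every continuously differentiable $f\in L^2(P_y)$;
2. $\Sigma_y\succeq(\sigma^2/\kappa)\,\Pi$.

The first condition is a Poincaré inequality, which says that a class has no bottleneck. It holds for Gaussians, for spheres, and for their images under Lipschitz networks. The second says that the classes vary in at least $d$ common directions. The ambient dimension $D$ is unrestricted, and the classes may have different shapes. For instance, all log-concave classes with identity covariance satisfy the assumption with $d=D$ and $\kappa=O(\log D)$ [13].

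Define
$$\Delta=\max_y|\mu_y|,\qquad L=\log\frac{nmd}{p_0},\qquad \varepsilon=\frac{\kappa^3L^2\,(L+\Delta/\sigma)}{\sqrt d}.$$
We call $\phi$ *normalized* if $|V|$ is almost surely constant. In statements that do not assume normalization, the origin may be moved to make $\Delta$ smaller.

**Theorem 1.** *Suppose Assumption 1 holds. Let $(X,Y)$ be a fresh example, and let $\mathcal N=(X'_1,\dots,X'_K)$ be its $K$ nearest neighbors in $\mathcal T$, in random order.*

*(a) For every class $y$ and all measurable sets $A$ and $B$,*
$$\Big|\,\mathbb P[X\in A,\ \mathcal N\in B\mid Y=y]-\mathbb P[X\in A\mid Y=y]\;\mathbb P[\mathcal N\in B\mid Y=y]\,\Big|\le CK\varepsilon .$$

*(b) If $\phi$ is normalized, then a neighbor is nearly an unbiased covered example of its own class. That is, given $Y=y$, the law of $(X_1',Y_1')$ is within total variation distance $C\varepsilon$ of*
$$\sum_c\mathbb P[Y_1'=c\mid Y=y]\ \mathbb P[\,\cdot\mid Y=c,\ \mathcal C].$$

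*Proof.* See Appendix A.1. ∎

Part (a) is an approximate form of the identity assumed in [15], with the neighbors as the second view. The sets are arbitrary, so $A$ can be the region where the label model is wrong and $B$ the event that most neighbors are mislabeled. Coverage enters only through $\log(1/p_0)$. The statement concerns product events, and this restriction is needed: the distance between two points can reveal that they are neighbors.

The rate $d^{-1/2}$ cannot be improved. Take one class uniform on the unit sphere in $\mathbb R^d$, let $K=1$, and let $A=B$ be a hemisphere. By rotation invariance, the difference in (a) equals $\mathbb E[\arcsin\langle V,V_1'\rangle]/2\pi=\Omega(d^{-1/2})$.

The proof rests on a comparison of scales. Expansion puts most points of a class within distance about $\sigma$ of any subset of substantial probability. Moving a query by $\sigma$ perturbs the differences between its squared distances to other points of the class by about $\sigma^2$. These differences are typically of order $\sigma^2\sqrt d$, so the neighborhood should barely change. The difficulty is to exclude near-ties at the edge of the neighborhood. That edge lies far in the tail of the distance distribution, the classes need not have densities, and the covered set is adversarial. We control the near-ties with a Stein kernel.

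## 4 The Cut Statistic Selects Exactly the Correct Labels

Given a fresh example $(X,Y)$, draw $(X',Y')$ from the fraction $K/n$ of the covered population that is nearest to it. Define
$$T_{ya}=\mathbb P[\hat Y(X')=a\mid Y=y],\qquad H_{yc}=\mathbb P[Y'=c\mid Y=y].$$
These are averages over a whole class. The next theorem shows that $T$ determines the score of each individual example.

**Theorem 2.** *Suppose Assumption 1 holds and $K\le \frac n4\min_y\pi_y^*$. With probability at least $1-1/n$, every $i$ satisfies*
$$\left|\sqrt{\frac{\pi_{\hat y_i}(1-\pi_{\hat y_i})}{K}}\;Z_i-\big(\pi_{\hat y_i}-T_{y_i\hat y_i}\big)\right|\le C\left(\varepsilon+\sqrt{L/K}\right).$$
*If $\phi$ is normalized, then also $|T_{ya}-\sum_cH_{yc}M_{ca}|\le C\varepsilon$, where $M_{ca}=\mathbb P[\hat Y=a\mid Y=c,\mathcal C]$.*

*Proof.* See Appendix A.2, which also proves the two corollaries below. ∎

For a binary task, define the advantages over chance of the representation and of the label model:
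$$h=\min_y\,(H_{yy}-\pi_y^*),\qquad \eta=M_{11}-M_{01}.$$
The condition $\eta>0$ says that $\hat Y$ and $Y$ are positively correlated on the covered set. It is equivalent to the noise condition $\alpha+\gamma<1$ of [15].

**Corollary 1 (Exact recovery).** *In the setting of Theorem 2, suppose that $m=2$, $\phi$ is normalized, $h,\eta>0$, and $h\eta\ge C(\varepsilon+\sqrt{L/K})$. With probability at least $1-1/n$,*
$$\{i:Z_i<0\}=\{i:\hat y_i=y_i\}.$$

Thus $\beta=|\{i:Z_i<0\}|/n$ gives the largest subset with perfect precision, and this value equals the accuracy of the pseudolabels on $\mathcal T$. It needs no ground-truth labels. The conclusion also holds, with probability at least $1-2/n$, if $\pi$ is replaced by the empirical pseudolabel frequencies.

The selected examples are clean but biased, since they avoid every region where the label model errs or abstains. Expansion also removes the effect of this bias.

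**Corollary 2 (End model).** *In the setting of Corollary 1, let $a_0=\min_y\mathbb P[\hat Y=Y=y\mid\mathcal C]$. Suppose $|\mu_1-\mu_0|\ge C\sigma L$ and $n\ge C(D+\log n)/a_0^2$. With probability at least $1-3/n$, the examples with $Z_i<0$ are linearly separable, and their maximum-margin affine classifier $\hat f$ satisfies*
$$\mathbb P[\hat f(V)\ne y\mid Y=y]\le\exp\left(-\frac{|\mu_1-\mu_0|}{C\sigma}\right)\qquad\text{for }y\in\{0,1\}.$$

**Example.** Let the two classes be equally likely, and let $V=((2Y-1)d^{1/3},\,W)$, where $W$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. Take $n=d^2$ and $K=\lceil C\log d\rceil$. Then $\varepsilon=\widetilde O(d^{-1/6})$ and $H_{yy}\to1$.

The label model $\hat Y=\mathbb 1[W_1+0.03(2Y-1)>0]$ is a halfspace in $V$, with error about $48.8\%$. A max-margin classifier trained on all of $\mathcal T$ fits it perfectly. By the usual VC bound, it inherits this error up to $o(1)$. After selection, the same learner in the same representation has error $\exp(-\Omega(d^{1/3}))$.

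## 5 The Precision/Coverage Tradeoff at Exponential Sample Sizes

Some upper bound on $n$ is necessary, since neighborhoods eventually become local. For spherical classes we can describe the transition exactly.

Let $Y$ be uniform on $\{0,1\}$ and let $V=\mu_Y+W$. Here $W$ is independent of $Y$ and uniform on the unit sphere in $\mathbb R^d$, and $|\mu_1-\mu_0|>4$. Let $d\to\infty$ with
$$K\to\infty,\qquad (K/n)^{1/d}\to s\in(0,1),$$
and put $\rho=\sqrt{1-s^2}$. Consider label models that never abstain and have error rate $\alpha$ in each class.

Let $\mathrm{sel}(\alpha,\beta)$ be the $\limsup$ in $d$ of the worst-case expected fraction of wrong pseudolabels in the selected subset. Define $\mathrm{rel}(\alpha)$ in the same way for the procedure that keeps every example and relabels it by the majority vote of its neighbors.

**Theorem 3.** *Fix $s\in(0,1)$ and $b\in[0,1)$. As $\alpha\to0$,*
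$$\mathrm{rel}(\alpha)=\alpha^{1/\rho^2+o(1)},\qquad \mathrm{sel}\big(\alpha,\,1-\tfrac12\alpha^b\big)=\alpha^{\mathcal E(b)+o(1)},$$
*where*
$$\mathcal E(b)=\begin{cases}\big(1+s\sqrt{1-b}\big)^2/\rho^2 & \text{if } b\le\rho^2,\\[2pt] \big(2-\rho\sqrt b\big)^2/\rho^2 & \text{if } b\ge\rho^2.\end{cases}$$
*The lower bounds hold for label models that are deterministic functions of $V$.*

*Proof.* See Appendix B. ∎

### 5.1 Discussion

**Is discarding better than relabeling?** Lang et al. [15] found empirically that it is. Theorem 3 proves a worst-case separation in the precision of the training labels: $\mathcal E(b)>1/\rho^2$ for every $b$, even when the discarded fraction tends to zero. Keeping half of the data gives exponent $(1+s)/(1-s)$, against $1/(1-s^2)$ for relabeling. At $s=1/2$, the errors are $\alpha^{3+o(1)}$ and $\alpha^{4/3+o(1)}$.

**Can more data hurt?** Both of these exponents tend to infinity as $s\to1$ and to one as $s\to0$. For spherical classes, the transition therefore occurs at $\log(n/K)=\Theta(d)$. Enlarging the sample without enlarging $K$ lowers $s$ and worsens the worst-case precision.

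**Why normalize?** Otherwise the neighbors can be atypical points, known as hubs [20]. For independent standard Gaussians $V,V'$ in high dimension, $(|V'|^2-d)/\sqrt{2d}$ and $\langle V,V'\rangle/\sqrt d$ are asymptotically independent standard normals $g_1,g_2$. Neighbors are chosen to make $\sqrt2g_1-2g_2$ small. For any $t$, a sufficiently small fixed value of $K/n$ therefore puts most neighbors in the set $\{g_1<-t\}$. A label model that errs only on this rare set corrupts most of the votes. The first conclusion of Theorem 2 still holds, but $T$ no longer reflects the accuracy of the label model.

## 6 Limitations, Societal Impact, and Conclusion

In high dimension, expansion within classes makes nearest neighbors act as an independent source of supervision. This explains how the cut statistic can remove systematic errors, and it gives a label-free choice of $\beta$.

Our bounds are not numerically sharp, and we have not tested Assumption 1 on real embeddings. The general results require $\log n\ll d^{1/6}$ at best, whereas the transition for spheres occurs at $\log(n/K)=\Theta(d)$. We do not know the correct range for general Poincaré measures. We also do not treat symmetrized neighborhoods or label models fitted on the sample being filtered.

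Finally, a class with an isolated subgroup has a large Poincaré constant. If the label model is wrong on that whole subgroup, its members can confirm one another's mistakes. A negative score should therefore not replace subgroup audits in high-stakes applications.

## A Proofs from Sections 3 and 4

We use two standard consequences of a Poincaré inequality with constant $\sigma^2$. For $q\ge4$,
$$\|f-\mathbb Ef\|_q\le Cq\sigma\,\big\||\nabla f|\big\|_q, \tag{1}$$
and, for $1$-Lipschitz $f$,
$$\mathbb P[\,|f-\mathbb Ef|\ge Cq\sigma\,]\le e^{-q}. \tag{2}$$
For (1), apply the Poincaré inequality to $(f-\operatorname{med}f)_\pm^{q/2}$, each of which vanishes with probability at least $1/2$, and use Hölder's inequality. Mollification and Markov's inequality give (2). We also use that a product of such measures satisfies the same Poincaré inequality; see [17].

Both theorems follow from a statement about population neighborhoods. Fix $0<p<p_0$. For $v\in\mathbb R^D$, let $B_v\subset\mathcal C$ be the set of covered examples nearest to $v$ that has probability exactly $p$. It exists because of the tie-breaking marks. Let $\nu_v=\mathbb P[\,\cdot\mid B_v]$. We write $\mathbb E_y$ for an average over a point drawn from $P_y$.

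**Proposition 1.** *Suppose Assumption 1 holds. Let $q\ge\max\{4,\log(md/p)\}$ and $\varepsilon_q=\kappa^3q^2(q+\Delta/\sigma)/\sqrt d$. Fix a class $y$.*

*(a) For every measurable $[0,1]$-valued function $f$ of $k$ examples, the function $F(v)=\int f\,d\nu_v^{\otimes k}$ satisfies $\|F-\mathbb E_yF\|_{L^q(P_y)}\le Ck\varepsilon_q$.*

*(b) If $\phi$ is normalized, then $\bar\nu=\mathbb E_y\nu_v$ is within total variation distance $C\varepsilon_q$ of $\sum_c\bar\nu(Y=c)\,\mathbb P[\,\cdot\mid Y=c,\mathcal C]$.*

We prove the proposition in Appendix A.3.

### A.1 Proof of Theorem 1

Condition on the query, which has embedding $v$. Let $u_j$ be the fraction of the covered population that is nearer to $v$ than training example $j$. The $u_j$ are independent and uniform on $[0,1]$. Hence the law of their $(K+1)$-st smallest value $u$ does not depend on the query. Given the query and $u$, the randomly ordered neighbors have law $\nu_v^{\otimes K}$ with $p=p_0u$.

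We have $\mathbb P[u<1/(nd)]\le1/d\le\varepsilon$. For every other value of $u$, Proposition 1 applies with $q=4L$, and $\varepsilon_q\le C\varepsilon$. Take $f=\mathbb 1_B$ and average over $u$. This gives
$$\mathbb E_y\big|\,\mathbb P[\mathcal N\in B\mid V=v]-\mathbb P[\mathcal N\in B\mid Y=y]\,\big|\le CK\varepsilon .$$
The neighbors depend on the query only through $V$, so the left side bounds the difference in (a). Averaging Proposition 1(b) over $u$ proves (b). ∎

### A.2 Proofs of Theorem 2 and its corollaries

Let $A_i$ be the $w$-weighted fraction of $N(i)$ with pseudolabel $\hat y_i$. By definition,
$$\sqrt{\frac{\pi_{\hat y_i}(1-\pi_{\hat y_i})}{K}}\;Z_i=\frac{\sum_jw_{ij}}{\sqrt{K\sum_jw_{ij}^2}}\,(\pi_{\hat y_i}-A_i). \tag{3}$$
This has absolute value at most one, so we may assume that $\varepsilon$ is small and $K\ge CL$. The events used below each fail with probability at most $1/(4n)$.

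**Weights.** Let $r_{yc}=\mathbb E|V-V'|$ for independent $V\sim P_y$ and $V'\sim P_c$. The Poincaré inequality for the product gives
$$r_{yc}^2\ge\operatorname{tr}\Sigma_y+\operatorname{tr}\Sigma_c-2\sigma^2\ge\sigma^2d/\kappa .$$
Conditioning a pair of examples on being covered increases probabilities by at most $p_0^{-2}$. By (2) and a union bound, $\big||v_i-v_j|-r_{y_iy_j}\big|\le C\sigma L$ for all $i\ne j$. By a Chernoff bound, every class has at least $K+1$ training examples.

It follows that all neighbors of $i$ are at distance $\min_cr_{y_ic}\pm C\sigma L$. Their weights therefore agree up to a factor $1+O(L\sqrt{\kappa/d})=1+O(\varepsilon)$. Replacing them by equal weights changes (3) by $O(\varepsilon)$.

**Population votes.** Set $p=p_0K/n$ and $F_a(v)=\nu_v(\hat Y=a)$, so that $\mathbb E_yF_a=T_{ya}$. Apply Proposition 1(a) with $k=1$ and $q=4L$. By Markov's inequality, $|F_a-T_{ya}|\le C\varepsilon$ outside a set of $P_y$-probability $e^{-4L}$. Hence $|F_a(v_i)-T_{y_ia}|\le C\varepsilon$ for all $i$ and $a$, except with probability $nme^{-4L}/p_0\le n^{-3}$.

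**Sample votes.** Given example $i$, the number of other training examples in $B_{v_i}$ is $\mathrm{Bin}(n-1,K/n)$. The number of these with pseudolabel $a$ is $\mathrm{Bin}(n-1,F_a(v_i)K/n)$. By Bernstein's inequality, the two counts are within $C\sqrt{KL}$ of $K$ and $KF_a(v_i)$, for all $i$ and $a$. The set of other training examples in $B_{v_i}$ either contains $N(i)$ or is contained in it. So the fraction of $N(i)$ with pseudolabel $a$ is $F_a(v_i)\pm C\sqrt{L/K}$.

Substituting into (3) proves the first claim of Theorem 2. The second is Proposition 1(b), applied to the event $\hat Y=a$. ∎

**Remark (Widely separated classes).** The proof of Proposition 1(a) allows any event in place of $\mathcal C$, and it uses the bound $|\mu_c|\le\Delta$ only for classes that meet this event. The first step above shows that the neighbors of class $y$ come from classes $c$ with $r_{yc}\le\min_{c'}r_{yc'}+C\sigma L$. The first claim of Theorem 2 therefore remains true if, for each $y$, we define $T_{y\cdot}$ and $\Delta$ using only these classes and any convenient origin. If only $y$ itself qualifies, we may take $\Delta=0$, however far apart the classes are.

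**Proof of Corollary 1.** We have $\pi_a=\sum_c\pi_c^*M_{ca}$, and $M_{yy}-M_{1-y,y}=\eta$ for both values of $y$. Therefore
$$T_{yy}-\pi_y\ge(H_{yy}-\pi_y^*)\,\eta-C\varepsilon\ge h\eta-C\varepsilon,\qquad T_{y,1-y}-\pi_{1-y}=-(T_{yy}-\pi_y).$$
By Theorem 2, $Z_i$ is negative when $\hat y_i=y_i$ and positive otherwise. With probability at least $1-1/n$, using empirical frequencies changes the right side of (3) by at most $C\sqrt{L/n}$, which does not affect its sign. ∎

**Proof of Corollary 2.** Let $G=|\mu_1-\mu_0|$. By (2) and a union bound, every training point is within $C\sigma L\le G/4$ of its class mean along the direction $\mu_1-\mu_0$. On the event of Corollary 1, the selected examples are thus separable with margin $G/4$. Let $f$ be the max-margin affine function, scaled so that $|\nabla f|=1$. Then $f(v_i)\ge G/4$ whenever $\hat y_i=y_i=1$.

By Hoeffding's inequality, these examples make up at least a fraction $3a_0/4$ of $\mathcal T$. By the VC inequality, the empirical and covered-population probabilities of all events $\{V\in\text{halfspace},\,Y=1\}$ differ by at most $a_0/4$. Hence
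$$P_1[f\ge G/4]\ge p_0a_0/2\ge e^{-L}.$$
Now (2) forces $\mathbb E_1f\ge G/4-C\sigma L\ge G/8$. A second application of (2) gives $P_1[f\le0]\le e^{-G/(C\sigma)}$. Class $0$ is symmetric. ∎

### A.3 Proof of Proposition 1

Rescale so that $\sigma=1$. We may assume that $\varepsilon_q$ is below a small universal constant, since otherwise the claims are trivial. Put
$$R=q+\Delta,\qquad \lambda=\frac{\zeta}{\kappa^{3/2}qR},$$
where $\zeta>0$ is a small universal constant. In this proof, $\mathbb E$ averages over a random example, covered or not, with the query $v$ held fixed. The example has embedding $V$. We write $\bar V=V-\mu_Y$ and $\mathbb 1_c=\mathbb 1[Y=c]$.

By (1), under each $P_c$ we have
$$\|\langle a,\bar V\rangle\|_q\le Cq|a|,\qquad \|\langle A\bar V,\bar V\rangle-\operatorname{tr}(A\Sigma_c)\|_q\le Cq^2\|A\|_F \tag{4}$$
for every vector $a$ and matrix $A$. For the second bound, the gradient is $(A+A^\top)\bar V$. The first bound, applied row by row, and Minkowski's inequality bound its $L^q$ norm by $Cq\|A\|_F$.

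Since $p^{-1/q}\le e$, Hölder's inequality gives
$$\mathbb E[g|f|]\le e\,(\mathbb Eg)^{1-1/q}\,\|f\|_q\qquad\text{whenever }0\le g\le1/p. \tag{5}$$

**Step 1: Smoothing the neighborhood.** Let $\ell(t)=1/(1+e^{-t})$, and define
$$\chi_v=\mathbb 1_{\mathcal C}\cdot\ell\Big(\lambda\big(\langle v,V\rangle-\tfrac12|V|^2-\theta(v)\big)\Big),$$
where $\theta(v)$ is the unique number for which $\mathbb E\chi_v=p$. By (4), $V$ has finite moments, so $\theta$ is smooth by the implicit function theorem. Let $\tilde\nu_v$ be the law with density $\chi_v/p$, and set
$$\omega_v=\frac{\chi_v(1-\chi_v)}p,\qquad \Psi_c(v)=\mathbb E[\omega_v\mathbb 1_c],\qquad \Psi=\sum_c\Psi_c\in(0,1].$$
The quantity $\Psi$ measures the near-ties at the edge of the neighborhood. Differentiating the identity $\mathbb E\chi_v=p$ gives
$$\nabla\theta=\frac{\mathbb E[\omega_vV]}{\Psi},\qquad \frac{\nabla\chi_v}p=\lambda\omega_v(V-\nabla\theta),\qquad \nabla\omega_v=\lambda(1-2\chi_v)\,\omega_v(V-\nabla\theta). \tag{6}$$

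Let $B'=\{\chi_v>1/2\}$. Pointwise, $|\mathbb 1_{B'}-\chi_v|\le2\chi_v(1-\chi_v)$, so $\mathbb E|\mathbb 1_{B'}-\chi_v|\le2p\Psi$. The sets $B'$ and $B_v$ are nested, because $\chi_v$ decreases with the distance to $v$ on $\mathcal C$. Their symmetric difference therefore has probability $|\mathbb P[B']-p|\le2p\Psi$. Thus
$$\|\nu_v-\tilde\nu_v\|_1\le4\Psi(v). \tag{7}$$

**Step 2: Near-ties vary slowly with the query.** Let $U_c=\Psi_c+e^{-q}$ and $U=\sum_cU_c$. We use the elementary inequality
$$t^{1-2/q}\le e^2(t+e^{-q})\qquad(0\le t\le1), \tag{8}$$
which follows by separating the cases $t\ge e^{-q}$ and $t<e^{-q}$. By (4)–(6),
$$|\mu_c-\nabla\theta|\le2\Delta+Cq\Psi^{-1/q}\le CR\,\Psi^{-1/q}. \tag{9}$$
Since $\Psi_c\le\Psi$, for every unit vector $a$ we obtain
$$\mathbb E\big[\omega_v\mathbb 1_c\,|\langle a,V-\nabla\theta\rangle|\big]\le CR\,\Psi_c^{1-1/q}\le CR\,U_c. \tag{10}$$
Together with (6), this gives $|\nabla U_c|\le C\lambda RU_c$. Applying (1) under $P_y$,
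$$\|U_c-\mathbb E_yU_c\|_q\le C\zeta\kappa^{-3/2}\|U_c\|_q .$$
The constant here does not depend on $\zeta$. For small enough $\zeta$, it follows that
$$\|U_c\|_q\le2\,\mathbb E_yU_c,\qquad \|U_c-\mathbb E_yU_c\|_q\le\tfrac14\kappa^{-3/2}\,\mathbb E_yU_c. \tag{11}$$

**Step 3: A Stein kernel.** This construction follows [8]. Let $e_1,\dots,e_d$ be an orthonormal basis of the range of $\Pi$, and let $\xi_j(v)=\langle\Sigma_y^+e_j,\,v-\mu_y\rangle$, where $\Sigma_y^+$ is the pseudoinverse. Because $\Sigma_y\succeq\Pi/\kappa$, each $e_j$ lies in the range of $\Sigma_y$, and $\mathbb E_y\xi_j^2=e_j^\top\Sigma_y^+e_j\le\kappa$.

For smooth $g$ with bounded gradient, the Poincaré inequality gives $|\mathbb E_y[\xi_jg]|\le\sqrt\kappa\,\|\nabla g\|_2$. Apply the Riesz representation theorem on the closure of these gradients in $L^2(P_y;\mathbb R^D)$. We obtain a vector field $\tau_j$ with
$$\mathbb E_y[\xi_jg]=\mathbb E_y\langle\tau_j,\nabla g\rangle,\qquad \mathbb E_y|\tau_j|^2\le\kappa. \tag{12}$$
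Taking $g$ linear shows that $\mathbb E_y\tau_j=e_j$. The matrix field $\tau=\sum_j\tau_je_j^\top$ therefore satisfies
$$\tau=\tau\Pi,\qquad \mathbb E_y\tau=\Pi,\qquad \mathbb E_y\|\tau\|_F^2\le\kappa d.$$
Let $S_c(v)=\operatorname{tr}(\tau(v)\Sigma_c)$. The Poincaré inequality implies $\Sigma_c\preceq I$, so $|S_c|\le\|\tau\|_F\|\Pi\Sigma_c\|_F\le\sqrt d\,\|\tau\|_F$. Consequently,
$$d/\kappa\le\mathbb E_yS_c\le d,\qquad \|S_c\|_2\le\sqrt\kappa\,d. \tag{13}$$

**Step 4: Near-ties are rare.** Apply (12) to $g_j(v)=\mathbb E[\chi_v\langle e_j,\bar V\rangle]/p$. Its gradient is $\lambda\mathbb E[\omega_v\langle e_j,\bar V\rangle(V-\nabla\theta)]$. This is bounded by Cauchy–Schwarz, since $\mathbb E[\omega_v|V-\nabla\theta|^2]\le\mathbb E[\omega_v|V|^2]\le\mathbb E|V|^2/p$. Summing over $j$ gives
$$\mathbb E_y\sum_j\xi_jg_j=\lambda\,\mathbb E_y\,\mathbb E\big[\omega_v\langle\tau\bar V,\,V-\nabla\theta\rangle\big]. \tag{14}$$
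By (4) and (5), the vector $\mathbb E[\chi_v\bar V]/p$ has norm at most $Cq$. So the left side of (14) is at most $Cq\sqrt{\kappa d}$.

To bound the right side from below, fix $v$ and expand on the event $Y=c$:
$$\langle\tau\bar V,V-\nabla\theta\rangle=S_c+\big(\langle\tau\bar V,\bar V\rangle-S_c\big)+\langle\tau\bar V,\mu_c-\nabla\theta\rangle .$$
Integrate against $\omega_v\mathbb 1_c$. By (4), (5), and (9), the last two terms contribute at most $Cq^2\|\tau\|_F\Psi_c^{1-1/q}$ and $CqR\|\tau\|_F\Psi_c^{1-2/q}$ in absolute value. Using (8),
$$\mathbb E\big[\omega_v\mathbb 1_c\langle\tau\bar V,V-\nabla\theta\rangle\big]\ge S_cU_c-e^{-q}S_c-CqR\,\|\tau\|_FU_c .$$

The function $S_c$ need not be positive, but $U_c$ is nearly constant. By (11), (13), and Cauchy–Schwarz,
$$\mathbb E_y[S_cU_c]\ge\Big(\frac d\kappa-\sqrt\kappa\,d\cdot\tfrac14\kappa^{-3/2}\Big)\mathbb E_yU_c=\frac{3d}{4\kappa}\,\mathbb E_yU_c,\qquad \mathbb E_y\big[\|\tau\|_FU_c\big]\le2\sqrt{\kappa d}\;\mathbb E_yU_c .$$
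Sum over $c$ and use $mde^{-q}\le1$. Then (14) yields
$$\frac{Cq\sqrt{\kappa d}}\lambda\ge\Big(\frac{3d}{4\kappa}-CqR\sqrt{\kappa d}\Big)\mathbb E_yU-1 .$$
Because $\varepsilon_q$ is small, the bracket is at least $d/(2\kappa)$. Substituting the value of $\lambda$ and using (11), we conclude that
$$\|\Psi\|_q\le\|U\|_q\le2\,\mathbb E_yU\le C\varepsilon_q. \tag{15}$$

**Step 5: Proof of (a).** Let $\tilde F(v)=\int f\,d\tilde\nu_v^{\otimes k}$. By (7), $|F-\tilde F|\le4k\Psi$. By the product rule, (6), and (10), $|\nabla\tilde F|\le Ck\lambda RU$. Now (1) and (15) give
$$\|F-\mathbb E_yF\|_q\le8k\|\Psi\|_q+Cqk\lambda R\,\|U\|_q\le Ck\varepsilon_q .$$

**Step 6: Proof of (b).** We exchange the roles of query and neighbor. Since $|V|$ is constant, we can write $\chi_v=\mathbb 1_{\mathcal C}\,a(v,V)$, where $a(v,x)=\ell(\lambda(\langle v,x\rangle-\theta'(v)))$ and $\theta'-\theta$ is constant. For $x\in\mathbb R^D$, average over $v\sim P_y$ to define
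$$g(x)=\mathbb E_y\,a(v,x),\qquad G(x)=\mathbb E_y\big[a(v,x)(1-a(v,x))\big]+e^{-2q}.$$
In any unit direction $u$, the derivatives of $g$ and $G$ are at most $\lambda\mathbb E_y[a(1-a)|\langle u,v\rangle|]$ in absolute value. By Hölder's inequality and (4), this is at most $C\lambda RG^{1-1/q}\le C\lambda RG$. As in Step 2, for small enough $\zeta$, (1) gives
$$\|g-\mathbb E_cg\|_{L^q(P_c)}\le\tfrac1{100}\mathbb E_cG,\qquad \|G-\mathbb E_cG\|_{L^q(P_c)}\le\tfrac1{100}\mathbb E_cG .$$

Suppose $\mathbb P[\mathcal C\mid Y=c]\ge e^{-2q}$. By Hölder's inequality, the corresponding $L^1$ norms conditioned on $\mathcal C$ are at most $(e^2/100)\,\mathbb E_cG$. In particular, $\mathbb E[G(V)\mid Y=c,\mathcal C]\ge0.9\,\mathbb E_cG$, and so
$$\mathbb E\big[|g(V)-\mathbb E_cg|\,\mathbb 1_c\mathbb 1_{\mathcal C}\big]\le\mathbb E\big[G(V)\,\mathbb 1_c\mathbb 1_{\mathcal C}\big].$$
For any other class, the left side is at most $e^{-2q}\,\mathbb P[Y=c]$. Summing over classes,
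$$\frac1p\sum_c\mathbb E\big[|g(V)-\mathbb E_cg|\,\mathbb 1_c\mathbb 1_{\mathcal C}\big]\le\mathbb E_y\Psi+\frac{2e^{-2q}}p\le C\varepsilon_q .$$

The measure $\mathbb E_y\tilde\nu_v$ has density $g(V)\mathbb 1_{\mathcal C}/p$. By (7) and (15), the density of $\bar\nu$ is therefore within $C\varepsilon_q$ in $L^1$ of a function of $(Y,\mathbb 1_{\mathcal C})$. It is then within twice that distance of its own conditional expectation given $(Y,\mathbb 1_{\mathcal C})$. This conditional expectation is the density of the mixture in (b). ∎

## B Proof of Theorem 3

We first let $d\to\infty$ with $\alpha$ fixed, and then let $\alpha\to0$. Let $Q(x)=\mathbb P[N(0,1)\ge x]$ and $z=Q^{-1}(\alpha)$. For $x\ge0$, we have $Q((x+o(1))z)=\alpha^{x^2+o(1)}$. Define
$$u=\begin{cases}\sqrt{1-b}&\text{if }b\le\rho^2,\\ (1-\rho\sqrt b)/s&\text{if }b\ge\rho^2.\end{cases}$$
Then $u>0$ and $\mathcal E(b)=(1+su)^2/\rho^2$.

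### B.1 Reduction to Gaussian estimates

Within a class, let $a(w)\in[0,1]$ be the probability of a wrong pseudolabel at $W=w$. Its mean is $\alpha$. Allowing fractional values does not change the worst case. For fixed $d$ and $n$, the expected errors are finite sums of integrals of bounded kernels against tensor products of the two error functions, so they are weak-\* continuous. Indicators of mean $\alpha$ are weak-\* dense among these functions. It therefore suffices to prove the lower bounds with fractional $a$.

**Scores.** Neighbors come from the query's own class with probability tending to one. Let $F(w)$ be the average of $a$ over the cap of measure $2K/n$ centered at $w$. For fixed $t\in(0,1)$, the cap $\{w':\langle w,w'\rangle\ge t\}$ has measure $(1-t^2)^{d/2}e^{o(d)}$. A uniform point $W'$ of our cap thus satisfies $\langle w,W'\rangle\to\rho$ in probability.

The neighbor weights lie in $[1/3,1]$, and all but a vanishing fraction of them are asymptotically equal. Also $\pi_0=\pi_1=1/2$ and $K\to\infty$. The binomial argument of Appendix A.2 then shows, uniformly over label models, that
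$$\mathbb E\left|\frac12+\frac{Z_i}{2\sqrt K}-\gamma_i\right|\to0,\qquad\text{where }\gamma_i=\begin{cases}F(W_i)&\text{if }\hat y_i=y_i,\\1-F(W_i)&\text{otherwise.}\end{cases}$$
The $\gamma_i$ are independent and identically distributed. For fixed $t,\delta>0$, comparing scores with the threshold $3t/2$ gives the following statements, each up to $o(n)$ exceptions in expectation.

- **(U)** If $\mathbb P[\gamma_i\le t]\ge\beta+\delta$, then every selected example has $\gamma_i\le2t$.
- **(L)** If $\mathbb P[\gamma_i\le2t]\le\beta-\delta$, then every example with $\gamma_i\le t$ is selected.
- **(R)** Majority relabeling is correct where $F<1/3$ and wrong where $F\ge2/3$.

**Gaussian limit.** Put $g_j=\sqrt d\,w_j$ for $j=1,2$. Decompose $W'$ into its component along $w$ and a uniformly oriented orthogonal component. This shows that
$$\sqrt d\,(W'_1,W'_2)\ \Rightarrow\ N\big(\rho(g_1,g_2),\,s^2I\big), \tag{16}$$
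uniformly for bounded $(g_1,g_2)$.

The Baernstein–Taylor inequality [1] states that, for bounded nondecreasing $k$ and subsets $A,B$ of the sphere with given measures, $\int_A\int_Bk(\langle w,w'\rangle)$ is maximized by concentric caps. For fixed $B$, the integral $\int_BF$ is linear in $a$, so it is maximized by an indicator of mean $\alpha$. Let $(g,g')$ be standard normals with correlation $\rho$, and let $|B|$ denote normalized surface measure. Then, uniformly in $a$ and $B$,
$$\int_BF\le\Gamma(|B|)+o_d(1),\qquad\text{where }\Gamma(x)=\mathbb P[g\ge Q^{-1}(x),\ g'\ge z]. \tag{17}$$
Uniformity holds because the value for caps is $1$-Lipschitz in $|B|$.

### B.2 Selection: upper bound

Let $\beta=1-\alpha^b/2$, $x_0=\alpha^b/8$, and $t=2\Gamma(x_0)/x_0$. The Gaussian large-deviation estimate for a quadrant gives $\Gamma(x_0)=\alpha^{I+o(1)}$, where
$$I=\min_{x\ge\sqrt b,\ x'\ge1}\Big[x^2+\frac{(x'-\rho x)^2}{s^2}\Big]=b+u^2 .$$
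The minimizer is $(\max\{\rho,\sqrt b\},1)$. Hence $t=\alpha^{u^2+o(1)}$.

For large $d$, the set $\{F>t\}$ has measure less than $x_0$ in each class. Otherwise a subset of measure $x_0$ would violate (17). For small $\alpha$, it follows that
$$\mathbb P[\gamma_i\le t]\ge1-x_0-\alpha\ge1-\alpha^b/4>\beta .$$
By (U), the selected wrong examples lie in $B=\{F\ge1-2t\}$.

Take any sequence of label models and classes along which $|B|\to Q(x)>0$. Markov's inequality gives $|B|\le2\alpha$, so $x\ge0$. By (17), $\mathbb P[g'<z\mid g\ge x]\le2t$. On the other hand, $\mathbb P[g\le x+1\mid g\ge x]\ge1/2$ for $x\ge0$, and so
$$\mathbb P[g'<z\mid g\ge x]\ge\tfrac12\,Q\Big(\frac{\rho(x+1)-z}s\Big).$$
Therefore $\rho(x+1)\ge z+sQ^{-1}(4t)=(1+su+o(1))z$, which gives $Q(x)\le\alpha^{\mathcal E(b)+o(1)}$. Dividing by $\beta\ge1/2$ proves the upper bound.

### B.3 Selection: lower bound

We combine two kinds of error. A solid cap produces wrong examples that agree with their neighbors. A diffuse region raises the scores of many correct examples, and so forces the selection threshold up.

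Let $r=\min\{1,\sqrt b/\rho\}$ and $\vartheta=\alpha/(2Q(rz))\le1/2$. In both classes, take
$$a(w)=\max\big\{\mathbb 1[g_1\ge z_1],\ \vartheta\,\mathbb 1[g_2\ge rz]\big\},$$
with $z_1$ chosen for each $d$ to make the mean equal to $\alpha$. Its limit in $d$, also written $z_1$, satisfies $\alpha/2\le Q(z_1)\le\alpha$. Hence $z_1=(1+o(1))z$. By (16), up to errors that vanish as $d\to\infty$,
$$F\ge\vartheta\,Q\Big(\frac{rz-\rho g_2}s\Big),\qquad 1-F\le Q\Big(\frac{\rho g_1-z_1}s\Big). \tag{18}$$

Let $x_1=Q^{-1}(0.9\,\alpha^b)=(\sqrt b+o(1))z$. On $\{g_2\ge x_1\}$, the first bound in (18) is at least
$$t_0=\vartheta\,Q\Big(\frac{rz-\rho x_1}s\Big)=\alpha^{1-r^2+(r-\rho\sqrt b)^2/s^2+o(1)}=\alpha^{u^2+o(1)}.$$
The last equality is immediate when $r=1$. When $r=\sqrt b/\rho$, it follows from $r-\rho\sqrt b=rs^2$.

Correctly labeled examples with $\gamma_i>t_0/2$ thus have probability at least $0.9\,\alpha^b-\alpha-o_d(1)$. For small $\alpha$ and large $d$, this exceeds $0.6\,\alpha^b>1-\beta$. So (L) applies with $t=t_0/4$.

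Now consider the examples with $\rho g_1\ge z_1+sQ^{-1}(t_0/8)$. They lie in the solid cap, so they are wrong. By (18), all but a vanishing fraction of them have $\gamma_i\le t_0/4$, so they are selected. Their limiting probability is
$$Q\Big(\frac{(1+su+o(1))z}\rho\Big)=\alpha^{\mathcal E(b)+o(1)}.$$

### B.4 Relabeling

For the upper bound, let $B=\{F\ge1/3\}$, and take any sequence along which $|B|\to Q(x)>0$. Markov's inequality gives $|B|\le3\alpha$, so $x\ge0$. By (17), $\mathbb P[g'\ge z\mid g\ge x]\ge1/3$. Since $\mathbb E[\,|g'-\rho x|\mid g\ge x]\le2$ for $x\ge0$, this forces $\rho x\ge z-6$. By (R), $\mathrm{rel}(\alpha)\le\alpha^{1/\rho^2+o(1)}$.

For the lower bound, let $a$ be the indicator of a cap of measure $\alpha$ around the first coordinate axis. By (16), the limit of $F$ exceeds $2/3$ wherever $\rho g_1\ge z+1$. This region has limiting probability $Q((z+1)/\rho)=\alpha^{1/\rho^2+o(1)}$, and (R) completes the proof. ∎
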